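\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LA}{\Lambda_{\mathrm{A}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Secrecy Gain Conjecture for Formally Unimodular Lattices from Nearly Balanced Codes and Long Tailbiting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy gain of a lattice, a design criterion for the Gaussian wiretap channel, is the supremum of its secrecy function. Bollauf, Lin, and Ytrehus conjectured that formally unimodular lattices attain it at the symmetry point $\tau=1$. Several of their best lattices come from tailbiting convolutional codes via Construction~A. The conjecture is false in general. We prove it for every binary rate $1/2$ convolutional code of memory $m$ with nonzero coprime generators, at every tailbiting length $k\geq 13m$. We also prove it for all but an exponentially small fraction of the pure double circulant codes. A restriction linear in $m$ is necessary, as there are counterexamples with $k=3m/2$. The proofs rest on a criterion for arbitrary binary linear formally self-dual codes: if each coordinate carries between $1/2$ and $3/2$ of the average share of the expected weight at $\tau=1$, then the secrecy function is unimodal. This tolerance of $50\%$ cannot be raised to $55\%$.
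\end{abstract}

\section{Introduction}

On Wyner's \emph{wiretap channel}~\cite{Wyner}, confidentiality comes from the noise that an eavesdropper suffers. When this noise is Gaussian, messages can be encoded as cosets of a lattice, and the eavesdropper's probability of guessing the message is bounded in terms of the theta series of that lattice~\cite{BO,OSB}. The \emph{secrecy function} compares this series with that of $\Z^n$ at each noise level $\tau$. Its supremum is the \emph{(strong) secrecy gain}.

Belfiore and Sol\'e conjectured that every unimodular lattice attains its secrecy gain at $\tau=1$~\cite{BS}. This was confirmed for the known extremal even unimodular lattices~\cite{EH}, in small dimensions~\cite{LO}, and for Construction~A lattices from doubly even self-dual codes of length up to $40$~\cite{Pinchak}. Bollauf and Lin proved unimodality for further examples and on average over self-dual codes~\cite{BL}. Kominers showed that the secrecy function is at least $1$ for every binary self-dual code, without locating its maximum~\cite{Kominers}. Related bounds appear in~\cite{SDS}.

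Bollauf, Lin, and Ytrehus observed that giving up self-duality can increase the secrecy gain~\cite{BLY}. They introduced \emph{formally unimodular} lattices, constructed them from formally self-dual codes, and extended the conjecture to this class. Their systematic source of such codes is the tailbiting of rate $1/2$ convolutional codes, which gave their best gains in dimensions $32$, $40$, and $70$; see also~\cite{BLY2,PBLY}. The extended conjecture has counterexamples~\cite{BL2}, so the question is which lattices satisfy it. For the tailbiting family, to our knowledge, it has only been checked one code at a time.

This work answers the question for all sufficiently long tailbiting codes. Let $g_1,g_2$ be nonzero coprime binary polynomials of degree at most $m$. We prove that the secrecy function of the $[2k,k]$ tailbiting code is unimodal, with its maximum at $\tau=1$, whenever $k\geq 13m$. The same holds for every $k$ such that $g_1g_2$ is coprime to $D^k-1$ (Theorem~\ref{thm:tb}). Unless both generators are monomials, the secrecy gain then grows exponentially in $k$, at a rate that we determine. Exponential growth was observed numerically in~\cite{BLY}.

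The proof has two parts. First, we attach to a binary linear code an \emph{imbalance} between $0$ and $1$, computed at the single point $\tau=1$. We prove the conjecture for every formally self-dual code of imbalance at most $1/2$, whether even or odd (Theorem~\ref{thm:bal}). Self-dual codes are the special case in which the imbalance vanishes for trivial reasons. Second, we show that the tailbiting codes above always have imbalance below $1/2$ (Theorem~\ref{thm:two}).

Both parts use the random-cluster expansion of Fortuin and Kasteleyn~\cite{FK}, which for codes is Greene's formula~\cite{Greene}. The first part strengthens a differential inequality that goes back to Moore and Shannon for independent variables~\cite{MS}, and to Duminil-Copin, Raoufi, and Tassion for monotonic measures~\cite{DRT}. The second part uses an integrality argument of the kind that underlies hypermetric inequalities~\cite{DL}.

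\section{Definitions and Preliminaries}

\subsection{Notation}

All codes are binary and linear. We write $[n]=\{1,\dots,n\}$, $|c|$ for the Hamming weight of a vector $c$, and $c_J$ for its restriction to a set $J$ of coordinates. For a code $\C\subseteq\F_2^n$ and $S\subseteq[n]$, the subcode of words supported inside $S$ is $\C(S)$. The map
\[
x^*=\frac{1-x}{1+x}
\]
is a decreasing involution of $[0,1]$. We use throughout the constants
\[
z_0=\sqrt2-1,\qquad p_0=\frac{z_0^2}{1+z_0^2}=\frac{2-\sqrt2}{4}.
\]
Note that $z_0^*=z_0$ and $z_0^2=1-2z_0$.

\subsection{On Codes and Lattices}

The weight enumerator of $\C$ is $W_\C(x,y)=\sum_{c\in\C}x^{n-|c|}y^{|c|}$. The code is \emph{formally self-dual} if $W_\C=W_{\C^\perp}$, which forces its dimension to be $n/2$. This is the case when $\C$ is \emph{isodual}, i.e., equal to $\C^\perp$ up to a permutation of coordinates. We need the MacWilliams identity with one variable $z_j\in[0,1]$ per coordinate~\cite[Ch.~5]{MWS}:
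\begin{equation}\label{eq:mw}
\sum_{c\in\C^\perp}\prod_{j}z_j^{c_j}
=\frac{\prod_j(1+z_j)}{|\C|}\sum_{c\in\C}\prod_j(z_j^*)^{c_j}.
\end{equation}

\begin{definition}[Tailbiting code]
Identify $\F_2^k$ with $R_k=\F_2[D]/(D^k-1)$. For $g_1,g_2\in\F_2[D]$ with $\gcd(g_1,g_2,D^k-1)=1$, let
\[
\C_k(g_1,g_2)=\{(ug_1,ug_2)\colon u\in R_k\}.
\]
We call $k$ the \emph{tailbiting length} and $m=\max_j\deg g_j$ the \emph{memory}. The codes $\C_k(1,g)$, $g\in R_k$, are the \emph{pure double circulant} codes.
\end{definition}

The code $\C_k(g_1,g_2)$ is an isodual $[2k,k]$ code (cf.~\cite[App.~C]{BLY}). Indeed, the encoding is injective, and the dual is generated by $(g_2(D^{-1}),g_1(D^{-1}))$ because $g_1g_2+g_2g_1=0$.

For $\tau>0$, the theta series of a lattice $\Lambda$ is $\Theta_\Lambda(i\tau)=\sum_{\lambda\in\Lambda}e^{-\pi\tau\|\lambda\|^2}$. A lattice with the same theta series as its dual is \emph{formally unimodular}. Construction~A gives the lattice $\LA(\C)=\frac1{\sqrt2}(\C+2\Z^n)$. In terms of the Jacobi theta functions~\cite[Ch.~7]{CS},
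\begin{equation}\label{eq:theta}
\Theta_{\LA(\C)}(i\tau)=W_\C\bigl(\vartheta_3(2i\tau),\vartheta_2(2i\tau)\bigr).
\end{equation}
If $\C$ is formally self-dual, then $\LA(\C)$ is formally unimodular and has volume $1$.

\section{Secrecy Function and Imbalance of a Code}

\begin{definition}[Secrecy function and secrecy gain~\cite{OSB}]
For an $n$-dimensional lattice $\Lambda$ of volume $1$,
\[
\Xi_\Lambda(\tau)=\frac{\Theta_{\Z^n}(i\tau)}{\Theta_\Lambda(i\tau)},
\qquad \xi_\Lambda=\sup_{\tau>0}\Xi_\Lambda(\tau).
\]
We write $\Xi_\C$ and $\xi_\C$ when $\Lambda=\LA(\C)$.
\end{definition}

Formally unimodular lattices satisfy $\Xi_\Lambda(\tau)=\Xi_\Lambda(1/\tau)$~\cite[Th.~1]{BLY}.

\begin{conjecture}[{\cite[Conj.~1]{BLY}}]\label{conj}
If $\Lambda$ is formally unimodular, then $\xi_\Lambda=\Xi_\Lambda(1)$.
\end{conjecture}

We call $\Xi_\Lambda$ \emph{unimodal} if it is nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. This implies Conjecture~\ref{conj} for $\Lambda$. For a code of length $n$, put
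\[
F_\C(z)=\frac{W_\C(1,z)}{(1+z^2)^{n/2}}.
\]
The next lemma restates the reduction in~\cite[Th.~2]{BLY}.

\begin{lemma}\label{lem:red}
Let $\C$ be formally self-dual. Then $\Xi_\C(1)=1/F_\C(z_0)$, and $\Xi_\C(\tau)\to1$ as $\tau\to\infty$. If $F_\C$ is nonincreasing on $(0,z_0]$, then $\Xi_\C$ is unimodal.
\end{lemma}
\begin{IEEEproof}
Let $z=\vartheta_2(2i\tau)/\vartheta_3(2i\tau)$. The sum and the difference of $\vartheta_3^2(2i\tau)$ and $\vartheta_2^2(2i\tau)$ are $\vartheta_3^2(i\tau)$ and $\vartheta_4^2(i\tau)$, respectively~\cite[Ch.~4]{CS}. Hence~\eqref{eq:theta} gives $\Xi_\C(\tau)=1/F_\C(z)$. By the Jacobi product formulas,
\[
\frac{1-z^2}{1+z^2}=\frac{\vartheta_4^2(i\tau)}{\vartheta_3^2(i\tau)}
=\prod_{j\geq1}\tanh^4\frac{(2j-1)\pi\tau}{2}.
\]
This increases from $1/\sqrt2$ to $1$ on $[1,\infty)$, so $z$ decreases from $z_0$ to $0$. The symmetry of $\Xi_\C$ covers $\tau\leq1$.
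\end{IEEEproof}

For $0<z<1$, draw $c\in\C$ with probability proportional to $z^{|c|}$, and let $p_i(z)$ be the probability that $c_i=1$. Thus $p_i(z_0)$ is the contribution of coordinate $i$ to the expected weight at $\tau=1$.

\begin{definition}[Imbalance]
The \emph{imbalance} of $\C$ is
\[
\beta(\C)=\max_{i\in[n]}\left|\frac{p_i(z_0)}{p_0}-1\right|.
\]
\end{definition}

To study one coordinate at a time, define
\[
A_i(z)=\sum_{c\in\C,\,c_i=0}z^{|c|},\qquad
B_i(z)=\sum_{c\in\C,\,c_i=1}z^{|c|-1},
\]
and put
\[
r_i=\frac{B_i}{A_i},\quad u(z,r)=\frac{z-r}{1+zr},\quad u_i(z)=u(z,r_i(z)).
\]
A superscript $\perp$ denotes the same quantity for $\C^\perp$. The ratio $r_i$ is an extrinsic likelihood ratio, and part~(a) below is a form of the dual decoding rule of~\cite{HR}.

\begin{lemma}\label{lem:dual}
Let $\C$ be a code of length $n$ and $0<z<1$.
\begin{itemize}
\item[(a)] $r_i^\perp(z)=(r_i(z^*))^*$ and $u_i^\perp(z)=-u_i(z^*)$.
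\item[(b)] $p_i(z_0)+p_i^\perp(z_0)=2p_0$. Hence $\beta(\C)=\beta(\C^\perp)\leq1$.
\item[(c)] If $\C$ is formally self-dual, then the average of the numbers $p_i(z_0)$ is $p_0$, and
\begin{equation}\label{eq:der}
-2(1+z^2)\frac{F_\C'(z)}{F_\C(z)}=\sum_{i=1}^n\bigl(u_i(z)+u_i^\perp(z)\bigr).
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Apply~\eqref{eq:mw} with $z_i=y$ and $z_j=z$ for $j\neq i$. Up to a positive factor independent of $y$, we find that $A_i^\perp(z)+yB_i^\perp(z)$ equals
\[
(1+y)A_i(z^*)+(1-y)B_i(z^*).
\]
Comparing coefficients shows that $r_i\leq 1$ and gives the first identity in~(a). The second follows from $u(z^*,r^*)=-u(z,r)$.

Next, we have
\begin{equation}\label{eq:pu}
p_i(z)=\frac{zr_i(z)}{1+zr_i(z)}=\frac{z^2-zu_i(z)}{1+z^2}.
\end{equation}
Together with~(a) at $z=z_0$, this proves~(b).

Finally,
\[
z\frac{F_\C'(z)}{F_\C(z)}=\sum_ip_i(z)-\frac{nz^2}{1+z^2}
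=-\frac{z}{1+z^2}\sum_iu_i(z).
\]
If $F_\C=F_{\C^\perp}$, adding this identity for $\C$ and for $\C^\perp$ gives~\eqref{eq:der}. It also shows that $\sum_ip_i=\sum_ip_i^\perp$, so~(b) gives the average.
\end{IEEEproof}

\section{Secrecy Gain of Lattices from Nearly Balanced Codes}

Our goal in this section is to show that every term of~\eqref{eq:der} is nonnegative for $z\leq z_0$ when $\beta(\C)\leq1/2$. For this, we control $r_i$ on all of $(0,1)$ by its value at $z_0$.

We use the FKG inequality~\cite{FKG} in the following form. Let $\mu$ be a strictly positive probability measure on the subsets of $[N]$ such that
\begin{equation}\label{eq:fkg}
\mu(S\cup S')\,\mu(S\cap S')\geq\mu(S)\,\mu(S')
\end{equation}
for all $S,S'$. Then any two increasing functions of $S$ have nonnegative covariance.

Let $\omega_j$ be the indicator of $j\in S$. Condition~\eqref{eq:fkg} is preserved by conditioning on the values of some of the $\omega_j$. Consequently, if $f$ is increasing, so is $\E[f\mid\omega_1,\dots,\omega_j]$. To see this, fix all of these variables except one, say $\omega_l$, and apply the FKG inequality to $f$ and $\omega_l$.

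\begin{proposition}\label{prop:ms}
Let $\C$ be any code, $i$ a coordinate, and $r=r_i$. For $0<z<1$,
\begin{equation}\label{eq:ms}
z(1-z)\,r'\geq\max\Bigl\{r(1-r),\ r\Bigl(2-z-\frac rz\Bigr)\Bigr\}.
\end{equation}
If $r$ is not identically zero, then
\[
K_i(z)=\Bigl(\frac z{r(z)}-1\Bigr)\frac z{1-z}
\]
is nonincreasing on $(0,1)$.
\end{proposition}

Once $r$ is written as a probability, the first bound in~\eqref{eq:ms} follows from~\cite[Th.~1.1]{DRT}. The second bound is what allows a positive imbalance. We prove both together by a two-point inequality, a method familiar from discrete isoperimetry~\cite{Bobkov}.

\begin{IEEEproof}
Take $i=n$, put $N=n-1$, and fix $z$.

\emph{Step 1: $r$ as a probability.} For $v\in\F_2^N$, the sum of $z^{|S|}(1-z)^{N-|S|}$ over all $S\subseteq[N]$ containing the support of $v$ is $z^{|v|}$. Therefore
\[
\mu(S)=\frac{z^{|S|}(1-z)^{N-|S|}\,|\C(S)|}{A_n(z)},\qquad S\subseteq[N],
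\]
is a probability measure. Let $\A$ be the increasing event that some word of $\C(S\cup\{n\})$ has $c_n=1$. On $\A$, these words form a coset of $\C(S)$. The same expansion applied to $B_n$ thus gives $r=\mu(\A)$. Differentiating in $z$,
\begin{equation}\label{eq:russo}
z(1-z)\,r'=\sum_{j=1}^N\Cov(1_\A,\omega_j).
\end{equation}
Since $\C(S)+\C(S')\subseteq\C(S\cup S')$ and $\C(S)\cap\C(S')=\C(S\cap S')$, the measure $\mu$ satisfies~\eqref{eq:fkg}.

\emph{Step 2: revealing the coordinates.} Define
\begin{align*}
M_j&=\mu(\A\mid\omega_1,\dots,\omega_j),\\
\pi_j&=\mu(\omega_j=1\mid\omega_1,\dots,\omega_{j-1}).
\end{align*}
Both are increasing functions. Also $\pi_j\geq z$, because $\mu(S\cup\{j\})/\mu(S)\geq z/(1-z)$ whenever $j\notin S$. Given $\omega_1,\dots,\omega_{j-1}$, let $\Delta_j\geq0$ be the value of $M_j$ at $\omega_j=1$ minus its value at $\omega_j=0$. By the law of total covariance and the FKG inequality,
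\begin{align}
\Cov(1_\A,\omega_j)&=\E[\pi_j(1-\pi_j)\Delta_j]+\Cov(M_{j-1},\pi_j)\nonumber\\
&\geq\E[\pi_j(1-\pi_j)\Delta_j].\label{eq:cov}
\end{align}

\emph{Step 3: a two-point inequality.} For $x\in[0,1]$, let
\[
\varphi_1(x)=x(1-x),\qquad\varphi_2(x)=x(2-z-x/z),
\]
and $\Phi=\max\{\varphi_1,\varphi_2\}$. Then $\Phi(0)=\Phi(1)=0$, and
\begin{equation}\label{eq:gap}
\Phi(x)-\varphi_2(x)=(1-z)\,x\max\{x/z-1,0\}.
\end{equation}
Let $0\leq x_0\leq x_1\leq1$ and $z\leq\pi\leq1$. Put $\Delta=x_1-x_0$ and $x=\pi x_1+(1-\pi)x_0$, and write $\langle f\rangle=\pi f(x_1)+(1-\pi)f(x_0)$. We claim that
\begin{equation}\label{eq:two}
\Phi(x)\leq\langle\Phi\rangle+\pi(1-\pi)\Delta.
\end{equation}
For the first branch, $\varphi_1(x)=\langle\varphi_1\rangle+\pi(1-\pi)\Delta^2$ and $\Delta^2\leq\Delta$. For the second,
\[
\varphi_2(x)=\langle\varphi_2\rangle+\pi(1-\pi)\Delta+\pi(1-\pi)\Delta\Bigl(\frac\Delta z-1\Bigr).
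\]
As $1-\pi\leq1-z$ and $0\leq\Delta\leq x_1$, the last term is at most $\pi(\Phi(x_1)-\varphi_2(x_1))$ by~\eqref{eq:gap}. This proves~\eqref{eq:two}.

\emph{Step 4: conclusion.} By~\eqref{eq:two} and~\eqref{eq:cov},
\[
\E\,\Phi(M_{j-1})-\E\,\Phi(M_j)\leq\Cov(1_\A,\omega_j).
\]
Sum over $j$. Since $M_0=r$ and $M_N\in\{0,1\}$, equation~\eqref{eq:russo} gives~\eqref{eq:ms}.

If $r$ is not identically zero, it is positive on $(0,1)$. For $g=z/r-1$, the second bound in~\eqref{eq:ms} yields
\[
g'=\frac1r-\frac{zr'}{r^2}\leq\frac{r/z-1}{(1-z)r}=-\frac g{z(1-z)},
\]
which is equivalent to $K_i'\leq0$.
\end{IEEEproof}

\begin{theorem}\label{thm:bal}
Let $\C$ be a binary linear formally self-dual code of length $n$ with $\beta(\C)\leq1/2$. Then $\Xi_\C$ is unimodal, and
\begin{equation}\label{eq:gain}
\xi_\C=\Xi_\C(1)=\frac{(4-2\sqrt2)^{n/2}}{W_\C(1,\sqrt2-1)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
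Fix $i$ and $0<z\leq z_0$, and let $w=z^*\geq z_0$. By Lemmas~\ref{lem:red} and~\ref{lem:dual}, it suffices to prove
\begin{equation}\label{eq:goal}
u_i(z)+u_i^\perp(z)=u_i(z)-u_i(w)\geq0.
\end{equation}
The left side is unchanged when $\C$ and $\C^\perp$ are exchanged. By Lemma~\ref{lem:dual}(b), we may therefore assume that $p=p_i(z_0)$ lies in $[p_0/2,p_0]$.

By~\eqref{eq:pu}, $z_0/r_i(z_0)=z_0^2(1-p)/p$, which lies in $[1,2+z_0^2]$. Hence $K=K_i(z_0)$ satisfies
\begin{equation}\label{eq:K}
0\leq K\leq\frac{(1+z_0^2)z_0}{1-z_0}=2z_0.
\end{equation}
Proposition~\ref{prop:ms} gives $K_i(z)\geq K\geq K_i(w)$. Equivalently, $r_i(z)\leq R(z)$ and $r_i(w)\geq R(w)$, where
\[
R(x)=\frac{x^2}{x+K(1-x)}.
\]
A direct substitution shows that $u(x,R(x))=K/G(x)$, with
\[
G(x)=\frac{1+x^2}{1-x}+\frac Kx>0.
\]
Since $u(x,r)$ is decreasing in $r$,
\[
u_i(z)-u_i(w)\geq\frac K{G(z)}-\frac K{G(w)}.
\]
Substituting $w=(1-z)/(1+z)$, we obtain
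\[
G(w)-G(z)=\frac{1-2z-z^2}{z(1-z)}\Bigl(\frac{1+z^2}{1+z}-K\Bigr).
\]
The first factor is nonnegative because $z\leq z_0$. So is the second, by~\eqref{eq:K} and the identity $1+z^2-2z_0(1+z)=(z-z_0)^2$. This proves~\eqref{eq:goal}.
\end{IEEEproof}

\begin{remark}
In Theorem~\ref{thm:bal}, the rational function $F_\C$ is either constant or strictly decreasing on $(0,z_0]$. So $\tau=1$ is the only maximizer unless $W_\C=(x^2+y^2)^{n/2}$. Moreover $\Xi_\C\geq1$, so the Gaussian mass bound of~\cite{Kominers} holds for all these codes.
\end{remark}

\begin{corollary}
The function $\Xi_\C$ is unimodal if $\C$ is self-dual, or if $\C$ is formally self-dual with a transitive automorphism group.
\end{corollary}
\begin{IEEEproof}
In the first case $p_i=p_i^\perp$, and in the second all $p_i$ are equal. Lemma~\ref{lem:dual} gives $\beta(\C)=0$ in both.
\end{IEEEproof}

\section{Secrecy Gain of Lattices from Tailbiting Codes}

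The two output streams of a tailbiting code usually carry different shares of the weight, so its imbalance is not zero. We show that a stream which nearly determines the codeword cannot carry too small a share.

\begin{lemma}\label{lem:var}
Let $z_1,\dots,z_n\in(0,1]$, and draw $c\in\C$ with probability proportional to $\prod_jz_j^{c_j}$. For any integers $t_1,\dots,t_n$, the variable $T=\sum_jt_jc_j$ satisfies
\[
\Var T\geq\tfrac12\,\E T.
\]
\end{lemma}
\begin{IEEEproof}
We use the coupling of Edwards and Sokal~\cite{ES}. Draw a pair $(c,S)$ with $c\in\C(S)$, with probability proportional to $\prod_{j\in S}z_j\prod_{j\notin S}(1-z_j)$. Then $c$ has the stated law, and given $S$ it is uniform on $\C(S)$.

Fix $S$ and discard the coordinates that vanish on $\C(S)$. Group the others into classes, two coordinates being in the same class when they agree on $\C(S)$. Distinct classes define distinct nonzero linear forms over $\F_2$, and hence pairwise independent uniform bits. For a class $J$, let $t_J=\sum_{j\in J}t_j$. This is an integer, so $t_J^2\geq t_J$. Thus
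\[
\Var(T\mid S)=\tfrac14\sum_Jt_J^2\geq\tfrac14\sum_Jt_J=\tfrac12\,\E[T\mid S].
\]
Finally, $\Var T\geq\E\Var(T\mid S)$.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
Let $\C$ be a formally self-dual $[2k,k]$ code. Suppose that a group of automorphisms of $\C$ has two orbits on the coordinates, each of size $k$, and that the projection of $\C$ onto each orbit has dimension at least $12k/13$. Then $\beta(\C)<1/2$, and $\Xi_\C$ is unimodal.
\end{theorem}
\begin{IEEEproof}
Write codewords as $c=(x,y)$ according to the orbits. The numbers $p_i(z_0)$ take a single value $p$ on the first orbit. By Lemma~\ref{lem:dual}(c), they equal $2p_0-p$ on the second. Suppose that $\beta(\C)\geq1/2$. After exchanging the orbits if necessary, $p\leq p_0/2$.

Put $T(c)=|y|-2|x|$, $L=\ln(1/z_0)$, and
\[
Z(s)=\sum_{c\in\C}z_0^{|c|}e^{sT(c)},\qquad0\leq s\leq L.
\]
We derive incompatible bounds on $Z(L)$.

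\emph{Lower bound.} The terms of $Z(s)$ define a law as in Lemma~\ref{lem:var}, with parameters $z_0e^{-2s}$ on the first orbit and $z_0e^s\leq1$ on the second. Under this law, $h(s)=(\ln Z)'(s)$ is the mean of $T$ and $h'(s)$ is its variance. Hence $h'\geq h/2$, and so $h(s)\geq e^{s/2}h(0)$. Moreover,
\[
h(0)=k(2p_0-3p)\geq kp_0/2.
\]
Integrating and using $Z(0)\geq1$, we get
\begin{equation}\label{eq:low}
\frac{\ln Z(L)}k\geq p_0\Bigl(\sqrt{1+\sqrt2}-1\Bigr)>0.0810.
\end{equation}

\emph{Upper bound.} Let $\B$ be the projection of $\C$ onto the first orbit. Its dimension is $k-\delta$ with $\delta\leq k/13$. Put $\zeta=z_0^3$ and $\eta=\zeta^*$. By~\eqref{eq:mw},
\[
Z(L)=2^\delta\sum_{x\in\B}\zeta^{|x|}=(1+\zeta)^k\sum_{v\in\B^\perp}\eta^{|v|}.
\]
The last sum is $1$ if $\delta=0$. Otherwise we average over information sets, as in~\cite{Kominers}. Let $J$ be the image of a fixed information set of $\B^\perp$ under a uniformly random element of the group. Then $J$ is again an information set, of size $\delta$. By transitivity, $\E|v_J|=\delta|v|/k$ for each $v$. Jensen's inequality gives
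\[
\sum_{v\in\B^\perp}\eta^{|v|}\leq\E\sum_{v\in\B^\perp}\eta^{(k/\delta)|v_J|}
=\bigl(1+\eta^{k/\delta}\bigr)^\delta.
\]
We have $\zeta<0.0711$ and $\eta<0.868$, so that $\eta^{13}<0.159$. In both cases,
\begin{align*}
\frac{\ln Z(L)}k&\leq\ln(1+\zeta)+\frac{\ln(1+\eta^{13})}{13}\\
&<0.0687+0.0114=0.0801.
\end{align*}
This contradicts~\eqref{eq:low}. Thus $\beta(\C)<1/2$, and Theorem~\ref{thm:bal} applies.
\end{IEEEproof}

\begin{theorem}\label{thm:tb}
Let $\gcd(g_1,g_2,D^k-1)=1$, and suppose that
\begin{equation}\label{eq:gcd}
\deg\gcd(g_j,D^k-1)\leq k/13\qquad\text{for }j=1,2.
\end{equation}
Then $\C=\C_k(g_1,g_2)$ has a unimodal secrecy function, and its secrecy gain is given by~\eqref{eq:gain} with $n=2k$. In particular, Conjecture~\ref{conj} holds for $\LA(\C)$ in each of the following cases.
\begin{itemize}
\item[(a)] The generators are nonzero and coprime, and $k\geq13m$.
\item[(b)] The product $g_1g_2$ is coprime to $D^k-1$.
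\end{itemize}
\end{theorem}
\begin{IEEEproof}
The code is isodual. Multiplication by $D$ generates a group of automorphisms whose orbits are the two streams. The projection onto stream $j$ is the ideal $g_jR_k$, of dimension $k-\deg\gcd(g_j,D^k-1)$. So Theorem~\ref{thm:two} applies. The degrees in~\eqref{eq:gcd} are at most $m$ in case~(a), and zero in case~(b).
\end{IEEEproof}

\begin{corollary}
As $k\to\infty$, Conjecture~\ref{conj} holds for all but a fraction at most $2^{-k/13+o(k)}$ of the $2^k$ lattices $\LA(\C_k(1,g))$, $g\in R_k$.
\end{corollary}
\begin{IEEEproof}
A divisor of $D^k-1$ of degree $d$ divides a fraction $2^{-d}$ of the polynomials of degree less than $k$. By the union bound, it suffices to show that $D^k-1$ has $2^{o(k)}$ divisors. Fix $\ell$. There are fewer than $2^{\ell+1}$ irreducible polynomials of degree at most $\ell$. At most $k/\ell$ irreducible factors of $D^k-1$, counted with multiplicity, have larger degree. So there are at most $(k+1)^{2^{\ell+1}}2^{k/\ell}$ divisors, and $\ell$ is arbitrary.
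\end{IEEEproof}

For $m\geq1$, let $\mathsf T(z)$ be the $2^m\times2^m$ transition matrix of the shift register encoder of $(g_1,g_2)$, in which a branch of output weight $w$ has the entry $z^w$. Let $\lambda(z)$ be its spectral radius.

\begin{corollary}\label{cor:growth}
Let $g_1,g_2$ be nonzero, coprime, and not both monomials. For $k\geq13m$,
\[
\xi_{\C_k(g_1,g_2)}=\frac{(4-2\sqrt2)^k}{\tr\mathsf T(z_0)^k}.
\]
As $k\to\infty$, this is $(1+o(1))\gamma^k$, where $\gamma=(4-2\sqrt2)/\lambda(z_0)$ satisfies $1<\gamma\leq4-2\sqrt2$.
\end{corollary}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{example}
For $(1,1+D)$, the number $\lambda(z_0)$ is the larger root of $\lambda^2-(1+z_0)\lambda+z_0-z_0^3$, and $\gamma\approx1.062$. For $(1+D^2,1+D+D^2)$, it is the largest solution of $(\lambda-1)(\lambda^2-z_0\lambda-z_0)=z_0^5$, and $\gamma\approx1.117$.
\end{example}

\section{Numerical Results}

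Table~\ref{tab} lists short tailbiting codes that violate~\eqref{eq:gcd}. They show the reach of Theorem~\ref{thm:bal} and the need for our hypotheses.

\begin{table}[t]
\centering
\caption{Imbalance and secrecy function at $\tau=1$ of short tailbiting codes}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(g_1,g_2)$ & $k$ & $\beta(\C)$ & $\Xi_\C(1)$ & Conj.~\ref{conj}\\
\hline\hline
$(1,\,1+D)$ & 2 & 0.261 & 1.045 & holds\\
$(1,\,1+D)$ & 3 & 0 & 1.172 & holds\\
$(1,\,1+D)$ & 4 & 0.079 & 1.264 & holds\\
$(1+D+D^2,\,1+D)$ & 3 & 0.547 & 0.991 & fails\\
$(1,\,0)$ & 1 & 1 & 0.828 & fails\\
\hline
\end{tabular}
\end{table}

\begin{remark}
By Lemma~\ref{lem:red}, Conjecture~\ref{conj} fails whenever $\Xi_\C(1)<1$.
\begin{itemize}
\item The first three rows are covered by Theorem~\ref{thm:bal}. The values $1.172$ and $1.264$ agree with those listed in~\cite{BLY}.
\item The fourth code is the direct sum of the repetition code and the even weight code of length $3$. Hence $W_\C(1,z)=(1+z^3)(1+3z^2)$, and $p_i(z_0)=z_0^3/(1+z_0^3)$ on the first stream. So $1/2$ cannot be replaced by $0.55$ in Theorem~\ref{thm:bal}.
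\item Replacing $D$ by $D^\ell$ in the fourth row and taking $k=3\ell$ gives a direct sum of $\ell$ copies of that code. The generators are nonzero and coprime, $m=2\ell$, and $\Xi_\C(1)<1$. So the constant $13$ in Theorem~\ref{thm:tb}(a) cannot be replaced by $3/2$, however large $m$ is.
\item The generators $(1,0)$ give $\Xi_\C(1)=(2z_0)^k<1$ for every $k$. Therefore, for coprime $g_1,g_2$, the conjecture holds at all large tailbiting lengths \emph{if and only if} $g_1g_2\neq0$.
\end{itemize}
\end{remark}

\section{Conclusion and Future Work}

We proved that binary linear formally self-dual codes of imbalance at most $1/2$ have unimodal secrecy functions. Rate $1/2$ tailbiting codes with nonzero coprime generators satisfy this condition once $k\geq13m$. For these lattices, a single evaluation of the weight enumerator gives the strong secrecy gain.

We have not determined the best constants. The imbalance threshold lies between $1/2$ and $0.547$, and the threshold for $k/m$ lies between $3/2$ and $13$. Our proofs rely on the binary coordinates of Construction~A, so they do not settle the Belfiore--Sol\'e conjecture for general unimodular lattices. An analogue of Proposition~\ref{prop:ms} for codes over $\Z_4$ would be a natural next step.

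\appendix[Proof of Corollary~\ref{cor:growth}]

Closed paths of length $k$ in the state diagram correspond bijectively to the inputs $u\in R_k$, and the encoding is injective. Hence $W_{\C_k(g_1,g_2)}(1,z)=\tr\mathsf T(z)^k$, and Theorem~\ref{thm:tb} gives the formula for the gain. For $z>0$, the matrix $\mathsf T(z)$ is primitive, so $\tr\mathsf T(z)^k=(1+o(1))\lambda(z)^k$. The loop at the zero state shows that $\lambda(z)\geq1$, whence $\gamma\leq4-2\sqrt2$.

It remains to prove that $\gamma>1$. Unimodality gives $F_\C(z_0)\leq F_\C(z)$ for $0<z\leq z_0$ and $k\geq 13m$. Taking $k$th roots and letting $k\to\infty$,
\[
\gamma^{-1}\leq\frac{\lambda(z)}{1+z^2}.
\]
It thus suffices to show that $\lambda(z)\leq1+O(z^3)$ as $z\to0$.

List the zero state first, and write
\[
\mathsf T(z)=\begin{pmatrix}1&a\\ b&\mathsf U\end{pmatrix}.
\]
A cycle of weight zero through nonzero states would give a nonzero $u$ with $ug_1=ug_2=0$ in some $R_k$, which coprimality excludes. So $\mathsf U$ is nilpotent at $z=0$, and
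\[
E(z)=\sum_{j\geq0}a\,\mathsf U^jb
\]
is a convergent power series for small $z$. It enumerates, by weight, the paths from a departure from the zero state to the first return.

Such a path has output $(ug_1,ug_2)$ for a nonzero polynomial $u$. Both entries are nonzero, and they are not both monomials. Hence $E(z)=O(z^3)$.

Finally, let $(1,v)$ be a positive right eigenvector for $\lambda=\lambda(z)$. Then $\lambda=1+av$ and $\lambda v=b+\mathsf Uv$. For small $z$, this gives $v=\sum_{j\geq0}\lambda^{-j-1}\mathsf U^jb$. Since $\lambda\geq1$, we conclude that $\lambda\leq1+E(z)$.

\end{document}
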